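# Exact Line Search with a Multi-Exponent Kernel Function in Linear Optimization: The Sharp Cost of One Small Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guemmaz introduced a kernel function with exponents $u,u^2,\dots,u^\ell$ and gave the bound $O(u^{2\ell}\sqrt n\log(n/\epsilon))$ for the associated small-update interior-point method. This paper determines how far the underlying estimate for one barrier update can be improved under exact line search. Fix the threshold $\tau\ge1$ and the product $\theta\sqrt n$, let $u\ge2$, and let $u^\ell$ be sufficiently large. Every update then needs $O(N)$ inner iterations, where $N=(u^\ell/\ell)^{5/4}(\log u)^{-3/4}$, so $N$ can replace $u^{2\ell}$. Conversely, for every sufficiently large $n$ there is a linear program on which the first update, made at the exact center, needs $\Omega(N)$ inner iterations. The standard default step needs only $O(u^\ell)$ inner iterations per update when $n\ge u^{2\ell}$. On a single update, exact line search can therefore be slower than the default step by a factor $u^{\ell/4}$, up to logarithms.

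**Keywords.** Linear optimization, Kernel function, Small-update methods, Exact line search, Lower bounds.

**MSC.** 90C05; 90C51; 90C60.

## 1 Introduction

Since the work of Karmarkar [6], interior-point methods (IPMs) for linear optimization (LO) have commonly been analyzed through an explicit step size that guarantees a decrease of a barrier or potential function. An exact line search achieves at least the same decrease and inherits the same bound. It is therefore natural to regard it as a safe improvement.

Peng, Roos, and Terlaky [7] replaced the logarithmic barrier by self-regular functions. Bai, El Ghami, and Roos [2] then gave a general scheme for analyzing kernel functions. For the power kernel of barrier degree $q$, their small-update bound is $O(q^2\sqrt n\log(n/\epsilon))$. Guemmaz [5] considered the sum

$$\varphi(x)=\frac{\ell(x^2-1)}2+\sum_{j=1}^{\ell}\frac{x^{1-u^j}-1}{u^j-1},\tag{1}$$

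which is meant to separate the curvature near the central path from the growth far from it. He gave the same bound with $q=u^\ell$. A more careful evaluation of the scheme lowers the power of $q$ to $3/2$, as Cho [3] obtains for another parametric kernel.

Known lower bounds, such as those of Todd and Ye [9], Deza et al. [4], and Allamigeon et al. [1], concern the dimension. Closest in spirit to the present work is Powell's example [8], in which Karmarkar's method with exact line search is slowed by successive constraints. We know of no published lower bound for exact line search in terms of the kernel parameters.

We take $u\ge2$, $q=u^\ell$ sufficiently large, and fixed $\tau\ge1$ and $\theta\sqrt n$. We show that the worst-case number of exact line-search steps after one update has order

$$N=\frac{q^{5/4}}{\ell^{1/2}(\log q)^{3/4}}=\Big(\frac{u^\ell}{\ell}\Big)^{5/4}(\log u)^{-3/4}.\tag{2}$$

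For fixed $u$, this is the order of $(\varphi''(1)/\varphi''(\infty))^{5/4}$, so the cost is governed by the ratio of local curvature to asymptotic growth. The case $\ell=1$ is the classical power kernel. There are three results.

- Exact line search needs $O(N)$ steps per update and $O(N\sqrt n\log(n/\epsilon))$ steps in total (Theorem 1).
- The default step of [2] needs $O(q)$ steps per update if $n\ge q^2$ (Theorem 2).
- For all large $n$, exact line search needs $\Omega(N)$ steps in the first update of an explicit problem started at its center (Theorem 3).

The example works as follows. A small update leaves the scaled iterate at distance $O(1)$ from the target, but with barrier value of order $q$. Two exact steps transfer a fixed fraction of this value to a single coordinate, which moves out to distance of order $\sqrt{q/\ell}$. On the way back, every step is stopped by the barrier of a new coordinate, and the distant coordinate advances by only $O((\log q/q)^{3/4})$.

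Section 2 describes the algorithm and Section 3 the kernel. Sections 4 and 5 prove the upper bound, Section 6 treats the default step, and Section 7 constructs the example. Section 8 concludes.

Products and powers of vectors are componentwise, $e$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm.

## 2 Preliminaries

Let $M$ have $n$ columns and full row rank. The primal and dual problems are

$$\min\{c^Tt: Mt=b,\ t\ge0\},\qquad \max\{b^Tr: M^Tr+s=c,\ s\ge0\}.$$

For a strictly feasible point and $\mu>0$, put

$$v=\sqrt{ts/\mu},\qquad \Phi(v)=\sum_i\varphi(v_i),\qquad g=\nabla\Phi(v),\qquad G=\|g\|.$$

The search direction solves

$$M\Delta t=0,\qquad M^T\Delta r+\Delta s=0,\qquad s\Delta t+t\Delta s=-\mu vg.\tag{3}$$

The scaled directions $d_t=v\Delta t/t$ and $d_s=v\Delta s/s$ are orthogonal and sum to $-g$. After a step of size $\alpha$, the vector $v^2$ and the barrier become

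$$w(\alpha)=(v+\alpha d_t)(v+\alpha d_s),\qquad f(\alpha)=\Phi\big(\sqrt{w(\alpha)}\big).$$

**Algorithm 1** (the generic method of [2, 5]).

1. Start from a feasible point with $t=s=e$, and set $\mu=1$.
2. While $n\mu\ge\epsilon$:
   - Replace $\mu$ by $(1-\theta)\mu$.
   - While $\Phi(v)>\tau$, solve (3) and take a step. Each such step is an *inner iteration*.

*Exact line search* takes the minimizer $\alpha^*$ of $f$ over all strictly feasible steps. We write $D=f(0)-f(\alpha^*)$ for its decrease.

**Standing assumptions.** The numbers $\tau\ge1$ and $R>0$ are fixed, $\theta=R/\sqrt n\le1/2$, and $0<\epsilon\le1/2$. Further, $u\ge2$, and $q=u^\ell$ exceeds a sufficiently large $q_0(\tau,R)$. Implied constants depend only on $\tau$ and $R$, and $o(\cdot)$ refers to $q\to\infty$. We abbreviate

$$L=\log q,\qquad h=\sqrt{L/q},\qquad K=\varphi''(1).$$

Thus $\ell\le L/\log2$ and $N=\sqrt{q/\ell}\,h^{-3/2}$.

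## 3 The Properties of the Kernel Function

The derivatives of (1) are

$$\varphi'(x)=\sum_j\big(x-x^{-u^j}\big),\qquad \varphi''(x)=\ell+\sum_ju^jx^{-u^j-1}.$$

Hence $q\le K\le3q$, $\varphi'(x)\le\ell x$, and $\varphi''$ is decreasing and larger than $\ell$. In particular,

$$|\varphi'(x)|\ge\ell|x-1|,\qquad \frac\ell2(x-1)^2\le\varphi(x)\le\frac{\varphi'(x)^2}{2\ell}.\tag{4}$$

**Lemma 1.** For $0<x\le1$,

$$x^{-q}-1\le|\varphi'(x)|\le3(x^{-q}-1),\qquad qx^{-q-1}\le\varphi''(x)\le3qx^{-q-1}.$$

If also $x\ge1/2$ and $|\varphi'(x)|\ge q^{1/8}$, then $\varphi(x)=\Omega(|\varphi'(x)|/q)$.

*Proof.* Convexity in the exponent gives $x^{-p}-1\le(p/q)(x^{-q}-1)$ for $0\le p\le q$. Together with $1-x\le x^{-1}-1$, this yields $|\varphi'(x)|\le(K/q)(x^{-q}-1)$. The other displayed bounds are immediate. Under the additional hypotheses, $-\varphi'=\Omega(x^{-q})$ on $[x,x+1/q]$, and integration gives the last claim. □

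**Lemma 2.** Immediately after a barrier update, $\Phi=O(q)$. At every point with $\tau<\Phi=O(q)$,

$$\min_iv_i\ge1-O(L/q),\qquad 1\le G=O(q^2).$$

*Proof.* The update multiplies $v$ by $\sigma=(1-\theta)^{-1/2}$. Considering $\sigma x\le1$ and $\sigma x>1$ separately gives $\varphi(\sigma x)\le\varphi(x)+K(\sigma x-1)^2/2$. Before the update $\Phi\le\tau$, so $\|\sigma v-e\|=O(1)$ by (4). This proves the first claim.

For $x\le1$, integrating Lemma 1 gives $\varphi(x)\ge(x^{1-q}-1)/q-1$. Thus $v_i^{1-q}=O(q^2)$, which bounds $v_i$ from below. It also gives $\varphi''=O(q^3)$ between $v_i$ and $1$, so $G^2=O(q^3\Phi)$. Finally, $G\ge1$ by (4). □

## 4 Step Size Estimation

Throughout this section, $\tau<\Phi=O(q)$. The kernel satisfies $x\varphi''+\varphi'>0$ and $\varphi'''<0$, so the following result applies.

**Lemma 3** ([2, Section 4]). Let $x_G\in(0,1)$ solve $-\varphi'(x_G)=2G$. The *default step* $\widetilde\alpha=1/\varphi''(x_G)$ is strictly feasible, and $f(0)-f(\widetilde\alpha)\ge\widetilde\alpha G^2/4$.

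By Lemmas 1 and 2, $x_G^{-q}=\Theta(G)$ and $x_G\ge1/2$. Therefore

$$\widetilde\alpha=\Theta\Big(\frac1{qG}\Big),\qquad D\ge f(0)-f(\widetilde\alpha)=\Omega(G/q).\tag{5}$$

**Lemma 4.** The function $f$ is convex and has a unique minimizer. Put

$$\chi_i(\alpha)=\frac{1-q}2\log w_i(\alpha),\qquad Y_i=\chi_i(0)-\chi_i(\alpha^*),\qquad Z_i=\alpha^*\chi_i'(\alpha^*).$$

Then $Z_i\ge-Y_i$, and for every index set $I$,

$$D\ge\frac1q\sum_{i\in I}w_i(\alpha^*)^{(1-q)/2}\,\big(\exp Y_i-1+Z_i\big).\tag{6}$$

*Proof.* The sum $\sum_iw_i(\alpha)$ is affine because $d_t^Td_s=0$. Each $\log w_i$ is concave, so $\chi_i$ and every negative power of $w_i$ are convex. At least one of them is strictly convex. Also $f'(0)<0$, and $f$ tends to infinity at the end of the feasible interval. This gives the first claim and $Z_i\ge-Y_i$.

The expression $F(0)-F(\alpha^*)+\alpha^*F'(\alpha^*)$ is linear in $F$, is nonnegative for convex $F$, and equals $D$ for $F=f$. Keeping only the terms $\exp(\chi_i)/(q-1)$ of $f$ with $i\in I$ gives (6). □

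The next lemma compares a step with a plain gradient step. Define

$$\bar\alpha=\tfrac12\min\{q^{-9/8},\,h/G\},\qquad \bar v(\alpha)=v-\alpha g/2.$$

**Lemma 5.** Every $\alpha\in[0,\bar\alpha]$ is strictly feasible and satisfies

$$|f(\alpha)-\Phi(\bar v(\alpha))|\le q^{-1/4}D,\qquad \varphi(\bar v_i(\alpha))\le\varphi(v_i)\ \text{ for all }i.\tag{7}$$

Moreover, $D=\Omega(\ell\bar\alpha\Phi)$. If $\alpha^*\le\bar\alpha/2$, then $D=\Omega(q^{1/9}\ell\bar\alpha(\Phi-D))$.

*Proof.* Let $0<\alpha\le\bar\alpha$. Since $\alpha G\le h/2$, all entries of $v+\alpha d_t$ and $v+\alpha d_s$ exceed $1/2$. Write $\bar v=\bar v(\alpha)$ and $\hat v=\sqrt{w(\alpha)}$. Then $\bar v^2-\hat v^2=\alpha^2(d_t-d_s)^2/4$, so

$$\hat v\le\bar v,\qquad \|\bar v-\hat v\|_1\le\|\bar v^2-\hat v^2\|_1=\frac{\alpha^2G^2}4\le\frac L{16q}.$$

In particular, $\hat v_i^{-q}\le q^{1/8}\bar v_i^{-q}$.

If $v_i\ge1$, then $1\le\bar v_i\le v_i$, because $\alpha K\le1$. Hence $\bar v_i<1$ implies $v_i\le\bar v_i$ and $\alpha|g_i|/2\le1-v_i=O(L/q)$. Lemma 1 now gives $\bar v_i^{-q}=O(L/(q\alpha))$ for every $i$. By convexity of $\varphi$ and (5),

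$$f(\alpha)-\Phi(\bar v)\le3\|\bar v-\hat v\|_1\max_i\hat v_i^{-q}=O\big(q^{1/8}Lh\,G/q\big)=o(q^{-1/4}D).$$

In the other direction, $\varphi'(x)\le\ell x$ gives $\Ph i(\bar v)-f(\alpha)\le\ell\alpha^2G^2=O(\ell hD)$. This proves the first part of (7).

Let $A=\{i:v_i<1<\bar v_i(\bar\alpha)\}$. For $i\in A$ we have $\varphi''(v_i)\ge2/\bar\alpha$, and so $|g_i|\ge q^{1/8}$. By Lemma 1,

$$\varphi(\bar v_i(\bar\alpha))\le\ell\bar\alpha|g_i|\le q^{-1/9}\varphi(v_i).$$

Coordinates outside $A$ move toward $1$ without crossing it. With convexity, this proves the second part of (7). It also gives $\sum_{i\in A}\varphi(v_i)\le4D$, since $f(\bar\alpha)\ge\Phi-D$.

For $i\notin A$ and $0\le\alpha\le\bar\alpha/2$, (4) gives

$$|\bar v_i(\bar\alpha)-1|\le(1-\ell\bar\alpha/4)\,|\bar v_i(\alpha)-1|.$$

Using convexity of $\varphi$, the estimates on $A$, and (7), we obtain

$$\Phi-D\le f(\bar\alpha)\le(1-\ell\bar\alpha/4)f(\alpha)+O(q^{-1/9}D).$$

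Taking $\alpha=0$ and $\alpha=\alpha^*$ proves the remaining claims. □

## 5 Complexity Analysis of the Algorithm

An exact step that creates a large gradient must have achieved a large decrease. If the new gradient is small, the following step achieves a large decrease. The next lemma combines the two cases.

**Lemma 6.** Two consecutive exact inner iterations with the same $\mu$, starting at barrier value $\Phi$, decrease the barrier by $\Omega(T)$, where

$$T=\min\big\{q^{-6/5}\Phi,\ \sqrt{\ell\Phi}\,h^{3/2}\big\}.$$

*Proof.* A superscript $+$ marks quantities at the start of the second iteration. We may assume $D,D^+\le T$. Then $\Phi^+\ge\Phi/2$ and $D,D^+=O(q^{-1/4}L^{5/4})$.

Lemma 5 gives $\bar\alpha=O(q^{-6/5})$, which forces $\bar\alpha=h/(2G)$. By (5), $G=O(q^{3/4}L^{5/4})$. Therefore

$$G=\Omega(q^{0.7}),\qquad \bar\alpha\ge2q^{-1.26},\qquad D=\Omega(\ell\Phi h/G).\tag{8}$$

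The same bounds hold at the second point.

If $\alpha^*\le\bar\alpha/2$, multiplying the last estimate of Lemma 5 by (5) would give $D^2=\Omega(q^{1/9}\ell\Phi h/q)$. This contradicts $D\le T$. Hence $\alpha^*\ge q^{-1.26}$.

Let $I=\{i:g_i^+\le-q^{1/3}\}$. For $i\notin I$, we have $\varphi''=O(q^{4/3})$ between $v_i^+$ and $1$. A gradient step with $\alpha=q^{-1.34}$ therefore lowers $\varphi(v_i^+)$ by at least $\alpha(g_i^+)^2/4$. Applying (7) at the second point gives

$$\sum_{i\notin I}(g_i^+)^2\le8q^{1.34}D^+\le(G^+)^2/4.$$

Consequently,

$$\sum_{i\in I}|g_i^+|\ge G^+/2.\tag{9}$$

We claim that $\exp Y_i-1+Z_i\ge L/20-1$ for $i\in I$. If $|Y_i|\ge L/20$, this follows from $Z_i\ge-Y_i$. Otherwise, Lemma 1 shows that $v_i<1$ and $w_i'(0)=v_i|g_i|\ge q^{0.28}$. Since $w_i$ is quadratic,

$$\alpha^*w_i'(\alpha^*)=2\big(w_i(\alpha^*)-w_i(0)\big)-\alpha^*w_i'(0)\le O(L/q)-q^{-0.98}.$$

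Thus $Z_i\ge L$, and the claim holds again.

Now (6), (9), and Lemma 1 give $D=\Omega(LG^+/q)$. By (8), $D^+=\Omega(\ell\Phi h/G^+)$. Hence $DD^+=\Omega(\ell\Phi h^3)$. □

**Theorem 1.** Under the standing assumptions, Algorithm 1 with exact line search performs $O(N)$ inner iterations per update and $O(N\sqrt n\log(n/\epsilon))$ in total.

*Proof.* By Lemma 6, each pair of inner iterations lowers either $\log\Phi$ by $\Omega(q^{-6/5})$ or $\sqrt\Phi$ by $\Omega(\sqrt\ell\,h^{3/2})$. Since $1<\Phi=O(q)$, there are $O(q^{6/5}L+N)=O(N)$ such pairs. The number of updates is $O(\theta^{-1}\log(n/\epsilon))$. □

## 6 Theoretical Comparison of Step Sizes

The default step cannot send a coordinate far above $1$. This gives it a better bound.

**Theorem 2.** Under the standing assumptions, if $n\ge q^2$, Algorithm 1 with the default step of Lemma 3 performs $O(q)$ inner iterations per update.

*Proof.* We have $\sqrt{w(\alpha)}\le v-\alpha g/2$. By (5), a default step does not increase a coordinate that is at least $1$, and it leaves every other coordinate below $1+O(1/q)$.

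Let $v^{\rm old}$ be the vector before the update. The update increases each coordinate by $O(1/q)$. Hence, for a sufficiently large constant $C$, every inner iterate satisfies

$$v_i>1+C/q\quad\Longrightarrow\quad v_i-1\le2(v_i^{\rm old}-1).$$

Concavity of $\varphi'$ gives $\varphi(1+2z)\le4\varphi(1+z)$ for $z\ge0$. These coordinates therefore contribute at most $4\tau$ to $\Phi$.

On $(0,1+C/q]$ we have $\varphi''=\Omega(q)$, and so $(\varphi')^2=\Omega(q\varphi)$. Thus $G=\Omega(\sqrt{q\Phi})$ while $\Phi\ge8\tau$. By (5), each such step lowers $\sqrt\Phi$ by $\Omega(q^{-1/2})$. Each later step lowers $\Phi$ by $\Omega(1/q)$. Both phases take $O(q)$ steps. □

**Table 1.** Inner iterations per small update, under the standing assumptions.

| Step size | Bound | Reference |
|---|---|---|
| Closed-form step of [5] | $O(u^{2\ell})$ | stated in [5] |
| Exact line search | $\Theta\big((u^\ell/\ell)^{5/4}(\log u)^{-3/4}\big)$ in the worst case | Theorems 1 and 3 |
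| Default step of [2], $n\ge u^{2\ell}$ | $O(u^\ell)$ | Theorem 2 |

**Remark 1.** We do not use the closed-form step [5, (34)]. It is derived from [5, (26)], which says that $x^{-q}<1+|\varphi'(x)|/\ell$ for $x<1$. For $\ell\ge2$, this inequality fails as $x\to0$.

## 7 A Worst-Case Test Problem

### 7.1 The problem and its limit

Let $a>0$ be a sufficiently small constant depending only on $\tau$ and $R$. It is fixed before $q_0$. Implied constants in the estimates below do not depend on $a$. Put

$$V=a\sqrt{q/\ell},\qquad \rho=\tfrac14\sqrt{\ell/L},\qquad k=\lceil q^{5/4}\rceil,\qquad \nu=n-k-1.$$

Let $Q$ be the symmetric tridiagonal matrix with indices $0,\dots,k$, zero diagonal, and

$$Q_{01}=h/V,\qquad Q_{i,i+1}=1/4\quad(1\le i<k).$$

Both $\|Q\|$ and $\|Q\|_\infty$ are at most $1/2$, and $\rho^2<1/10$.

For $\nu>2k+2$, let $U_{ij}=\sqrt{2/\nu}\cos(2\pi(i+1)j/\nu)$, where $0\le i\le k$ and $1\le j\le\nu$. The rows of $U$ are orthonormal and orthogonal to $e$. With $e_0$ the unit vector of index $0$, define

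$$B=\frac{2\rho}{\sqrt\nu}e_0e^T+\big(I-Q^2-4\rho^2e_0e_0^T\big)^{1/2}U,$$

$$M=[\,I-Q\quad B\,],\qquad b=Me,\qquad c=e.\tag{10}$$

Then $BB^T=I-Q^2$ and $Be=2\rho\sqrt\nu\,e_0$. The point $(t,r,s)=(e,0,e)$ is the center for $\mu=1$.

As $n\to\infty$, the first inner loop is described by a *reduced system*. Its state consists of vectors $p,y\in\mathbb R^{k+1}$ with $p>|y|$ and a scalar $\beta>0$. The vectors $p+y$ and $p-y$ represent the first $k+1$ entries of $t$ and $s$. The scalar $\beta$ represents the norm of the rest of the gradient. Put

$$w=p^2-y^2,\qquad \gamma(w)=\frac{\varphi'(\sqrt w)}{\sqrt w},\qquad \Psi=\sum_{i=0}^k\varphi(\sqrt{w_i})+\frac{\beta^2}{2K}.$$

The initial state is $(e,0,KR/2)$. The direction is given by

$$p\dot p-y\dot y=-\tfrac12w\gamma(w),\qquad \dot y=Q\dot p+\rho\beta e_0,\qquad \dot\beta=-K\beta/2,\tag{11}$$

and each step minimizes $\Psi$ along it. All states satisfy

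$$y=Q(p-e)+\rho(R-2\beta/K)e_0.\tag{12}$$

Along a step,

$$w(\alpha)=w-\alpha w\gamma(w)+\alpha^2(\dot p^2-\dot y^2),\tag{13}$$

$$2\Psi'(\alpha)=\sum_i\gamma(w_i(\alpha))\,w_i'(\alpha)-\beta^2(1-\alpha K/2).\tag{14}$$

By (11), $\|\dot y\|^2\le\|\dot p\|^2+2\rho^2\beta^2$. Negative powers of $w_i(\alpha)$ are convex, so $\Psi''\ge(K/4-2\ell\rho^2)\beta^2>0$.

**Lemma 7.** Suppose that the reduced system makes $J$ exact steps, each from a state with $\Psi>\tau$. Then, for all sufficiently large $n$, the first inner loop on (10) with exact line search has at least $J$ iterations.

*Proof.* In this proof only, $q$ is fixed and constants may depend on it. We prove by induction on the step that:

- the first $k+1$ entries of $t$ and $s$ converge to $p+y$ and $p-y$;
- uniformly on the last $\nu$ entries, $t_i,s_i=1+O(\nu^{-1/2})$ and
$$v_i^2=1+\frac{2\beta_n}{K\sqrt\nu}+O(1/\nu),\qquad\text{where }\beta_n\to\beta.$$

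Both hold just after the first update. Assuming them, $\gamma(v_i^2)=\beta_n/\sqrt\nu+O(1/\nu)$ on the last $\nu$ entries. Write $\Delta s=M^Tz$. System (3) becomes

$$\Delta t=-t\gamma(v^2)-(t/s)\Delta s,\qquad M\operatorname{diag}(t/s)M^Tz=-M\big(t\gamma(v^2)\big).$$

The matrix converges to a positive definite matrix and the right side converges, so $z$ converges. The entries of $B$ are $O(\nu^{-1/2})$, and hence so are the last $\nu$ entries of $\Delta t$ and $\Delta s$.

In the limit, $M\Delta t=0$ becomes $(I-Q)\Delta t=(I+Q)\Delta s+2\rho\beta e_0$ on the first $k+1$ entries. This is the second equation of (11), and the first follows from (3). On the last $\nu$ entries, a bounded step preserves the stated form, with $\beta_n$ replaced by $(1-\alpha K/2)\beta_n$.

Therefore $f(\alpha)\to\Psi(\alpha)$ on the feasible interval of the reduced system. These functions are convex and the limit has a unique interior minimizer, so the minimizers converge. This completes the induction. The finitely many strict inequalities $\Psi>\tau$ carry over to $\Phi$. □

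### 7.2 The first two steps

Every step of the example is stopped in the same way.

**Lemma 8.** Let $\lambda,S>0$ satisfy $q^{1/4}\le S/(\lambda h)\le q^3$, and let $0\le\eta=O(a)$. Suppose that, whenever $h/2\le\lambda\alpha\le3h$, the step is feasible, one fixed coordinate $i$ satisfies

$$w_i(\alpha)=1-\lambda^2\alpha^2+O(1/q),\qquad w_i'(\alpha)=-2\lambda^2\alpha\,(1+O(1/L)),$$

and the other terms of (14) sum to $-S(1+O(\eta+1/L))$. Then $\alpha^*$ lies in this range, and $\Gamma=-\gamma(w_i(\alpha^*))$ satisfies

$$\Gamma\sqrt{\log\Gamma}=\frac{S\sqrt q}{\sqrt8\,\lambda}\big(1+O(\eta+1/L)\big),\qquad \Gamma=\Theta\Big(\frac S{\lambda h}\Big).$$

*Proof.* By Lemma 1, $\log|\gamma(w_i(\alpha))|=q\lambda^2\alpha^2/2+O(1)$. Thus $|\gamma|$ has order $q^{1/8}$ and $q^{9/2}$ at the two ends of the range, and (14) changes sign there. At its zero,

$$2\Gamma\lambda^2\alpha^*=S(1+O(\eta+1/L)),\qquad \lambda\alpha^*=\sqrt{2(\log\Gamma)/q}\,(1+O(1/L)).$$

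Both formulas follow. □

**Lemma 9.** After two steps, $w_i=1$ for $i\ge2$, and

$$V^2/5\le w_0\le10V^2,\qquad -\gamma(w_1)=\Theta(aq^2/L),\qquad \beta=\Theta(q).$$

*Proof.* In the first step, $\dot p=0$ and $\dot y=\rho\beta e_0$. Apply Lemma 8 to coordinate $0$, with $\lambda=\rho\beta$, $S=\beta^2$, and $\eta=0$. Afterwards $p=e$, $y=\Theta(h)e_0$, $\beta=\Theta(q)$, and $-\gamma(w_0)=\Theta(q\sqrt{q/\ell})$.

In the second step, (11) shows that the only nonzero entries of $\dot p$ and $\dot y$ are

$$\dot p_0=\Theta\big(q\sqrt{q/\ell}\big),\qquad \dot y_0=\rho\beta,\qquad \dot y_1=(h/V)\dot p_0.$$

Take $\lambda=\dot y_1=\Theta(hq/a)$, so that $w_1(\alpha)=1-\lambda^2\alpha^2$. In the range of Lemma 8,

$$\alpha=\Theta(a/q),\qquad V/2\le\alpha\dot p_0\le3V,\qquad y_0(\alpha)=O(1).$$

Coordinate $0$ contributes $O(\ell V\dot p_0)=O(aq^2)$ to (14). Lemma 8 therefore applies to coordinate $1$ with $S=\beta^2$ and $\eta=a$, and it gives the claims. □

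### 7.3 The remaining steps

For $1\le j<k$, say that a state has *front* $j$ if:

- **(F1)** $0<\beta\le KR/2$ and $V^2/10\le w_0\le11V^2$;
- **(F2)** $w_j<1$, and $|w_i-1|\le1/q$ for $i>j$;
- **(F3)** $1-1/q\le w_i\le1+30h$ for $1\le i<j$, and $w_{j-1}\ge1+h$.

For such a state, write $g_i=\varphi'(\sqrt{w_i})$ and

$$\Gamma=-\gamma(w_j),\qquad S=\beta^2+\sum_{i\ne j}g_i^2.$$

We have $|\gamma(w)|=O(\ell)$ for $w\ge1-2/q$. Hence $S=O(q^2)$, and $S\ge g_0^2=\Omega(\ell^2V^2)$. In particular, $S\ge q^{0.9}$. Define $\Gamma_*>1$, $\delta$, and $\eta$ by

$$\Gamma_*^2\sqrt{\log\Gamma_*}=\sqrt{8q}\,S,\qquad \delta=\Big|\log\frac\Gamma{\Gamma_*}\Big|,\qquad \eta=\frac{qh}{\Gamma_*}\exp\delta.\tag{15}$$

The value $\Gamma_*$ is the equilibrium of the recursion in Lemma 10, and $\eta$ controls its error terms. Since $\Gamma_*=\Theta(\sqrt{S/h})$,

$$qh/\Gamma\le\eta,\qquad L\Gamma/S=O(\eta),\qquad qh/\Gamma_*\le q^{-1/6}.\tag{16}$$

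The state in Lemma 9 has front $1$, with $S=\Theta(q^2)$ and $\eta=\Theta(a)$.

**Lemma 10.** Suppose that the state has front $j$ and $\eta=O(a)$. Put $\zeta=q^{-0.49}$. The exact step $\alpha$ satisfies $4h\le\alpha\Gamma\le24h$. Mark the new state by $+$, and define $\Gamma^+,S^+$ with $j+1$ in place of $j$. Then:

**(a)** $\Gamma\,\Gamma^+\sqrt{\log\Gamma^+}=\sqrt{8q}\,S(1+O(\eta+1/L))$ and $S^+=S(1+O(\eta+1/L))$.

**(b)** $0<\beta^+\le\beta$ and $w_0^+=(1-\alpha\gamma(w_0))w_0+O(h^2+q^2\alpha^2)$.

**(c)** $1+3h\le w_j^+\le1+25h$. If $j\ge2$, then $w_{j-1}^+=w_{j-1}+O(h^2)$.

**(d)** For $i\ge1$ with $|i-j|\ge2$, there is $\vartheta_i\in[0,1]$ such that

$$w_i^+-1=\vartheta_i(w_i-1)+O\big(h^2\zeta^{2|i-j|-2}+\ell^2\alpha^2\big).$$

*Proof.* *The state.* By (16), $\sqrt q\le\Gamma\le q^2$, so $1-w_j=O(h^2)$. Let $X=\max_{i\ge1}|p_i-1|$. From $p_i=\sqrt{w_i+y_i^2}$ and (12),

$$p_0\le4V+R+(h/V)X,\qquad X\le O(h)+X/2+(h/V)p_0.$$

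Hence $X=O(h)$, $y_i=O(h)$ for $i\ge1$, $y_0=O(1)$, and $p_0=\Theta(V)$. The diagonal matrix $E=\operatorname{diag}(y/p)$ therefore has norm at most $\zeta$.

*The direction.* System (11) gives

$$\dot p=(I-EQ)^{-1}z,\qquad z=-\frac{w\gamma(w)}{2p}+\rho\beta E_{00}e_0.$$

Since $\|z\|^2=O(\Gamma^2+S)$,

$$\|\dot p\|^2+\|\dot y\|^2=O(\Gamma^2+S).\tag{17}$$

For entrywise bounds, split $z$ into three parts.

- The entry $z_j$ is $\frac\Gamma2(1+O(h))$. Since $Q$ is tridiagonal, the Neumann series bounds the $(i,j)$ entry of $(I-EQ)^{-1}-I$ by $\zeta^{\max(1,|i-j|)}$.
- The entry $z_0=O(\ell V+q/V)$ reaches the other coordinates only through $Q_{01}$. Its contribution to them has norm $O(|z_0|h/V)=o(1)$.
- The rest of $z$ has maximum norm $O(\ell)$ and Euclidean norm $O(\sqrt S)$. Both $(I-EQ)^{-1}$ and $Q$ are bounded in these norms.

Put $\lambda=\Gamma/8$. It follows that $\dot p_i,\dot y_i=O(\Gamma)$ for $i\ge1$, and

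$$\dot y_{j+1}=\lambda(1+O(\zeta)),\qquad \dot p_{j+1}=O(\zeta\lambda),\tag{18}$$

$$|\dot p_i|+|\dot y_i|=O\big(\Gamma\zeta^{|i-j|-1}+\xi_i\big)\qquad(i\ge1,\ |i-j|\ge2).\tag{19}$$

Here $\xi\ge0$, $\|\xi\|_\infty=O(\ell)$, and $\|\xi\|=O(\sqrt S)$.

*The coordinates.* Consider any $\alpha$ with $4h\le\alpha\Gamma\le24h$. By (16), $q\alpha\le24\eta$. The entries $p_i,y_i$ change by $O(h)$ for $i\ge1$ and by $O(1)$ for $i=0$, so the step is feasible.

Formula (13) gives (b) by (17), and it gives (c) directly. It gives (d) by (19), because $0\le w\gamma(w)/(w-1)=O(q)$ on $[1-1/q,1+30h]$. Thus (b)–(d) hold for every $\alpha$ in the range. In particular, $w_i(\alpha)\ge1-2/q$ for $i\ne j+1$.

Coordinate $j+1$ satisfies the hypotheses of Lemma 8. This follows from (18), $\gamma(w_{j+1})=O(1)$, and $\lambda^2\alpha=\Omega(L)$.

*The derivative.* Let $P=\{0,\dots,k\}\setminus\{j,j+1\}$. By (b)–(d), $w_i(\alpha)/w_i=1+O(q^{-0.9})$ for $i\in P$. We claim that

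$$\|g_P(\alpha)-g_P\|=O(\eta+1/L)\sqrt S.\tag{20}$$

Indeed, $g_0$ changes by a relative amount $O(q^{-0.9})$, and $g_{j-1}$ changes by $O(\ell)$ when $j\ge2$. On the other coordinates of $P$, the function $\varphi'$ is $O(q)$-Lipschitz. By (13) and (19), each of them changes by

$$O\big(q\alpha|g_i|+L\zeta^{2|i-j|-2}+q\alpha^2\ell\,\xi_i\big).$$

Taking norms proves (20).

Now substitute $w_i'(\alpha)=-w_i\gamma(w_i)+2\alpha(\dot p_i^2-\dot y_i^2)$ into (14). By (16) and (17), the second-order parts with $i\ne j+1$ contribute $O(\ell\alpha(\Gamma^2+S))=O(\eta S)$. The first-order part of coordinate $j$ contributes $O(\ell\Gamma)=O(\eta S)$. By (20), the remaining terms, apart from coordinate $j+1$, sum to

$$-\sum_{i\in P}g_i(\alpha)g_i\sqrt{\frac{w_i}{w_i(\alpha)}}-\beta^2(1-\alpha K/2)=-S\big(1+O(\eta+1/L)\big).$$

Lemma 8 now locates the exact step and gives the first part of (a). The second part follows from (20), since $g_j^+$ and $g_{j+1}$ are $O(\ell)$. □

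**Theorem 3.** Fix $\tau\ge1$ and $R>0$. There are $c_0,q_0>0$ such that, whenever $u\ge2$ and $u^\ell\ge q_0$, the following holds for all $n\ge n_0(u,\ell,\tau,R)$. On problem (10), started at $t=s=e$ with $\theta=R/\sqrt n$, Algorithm 1 with exact line search performs at least $c_0N$ inner iterations after its first update.

*Proof.* Put $J=\lfloor c_1Vh^{-3/2}\rfloor<k$, with a small constant $c_1$ chosen below. Number the states so that state $1$ is the one in Lemma 9. We prove by induction that state $j\le J$ has front $j$ and $\eta_j\le\eta_1$. In the estimates below, sums run over the steps already covered by the induction.

*Convergence of the step sizes.* Take logarithms in Lemma 10(a) and compare with (15). The mean value theorem gives

$$\Big(1+\frac1{2\omega}\Big)\log\frac{\Gamma^+}{\Gamma_*}=-\log\frac\Gamma{\Gamma_*}+O(\eta+1/L)$$

for some $0<\omega\le5L$. The estimate for $S^+$ shows that $\log\Gamma_*$ changes by $O(\eta+1/L)$. Therefore

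$$\delta_{j+1}\le\Big(1-\frac1{11L}\Big)\delta_j+O(\eta_j+1/L),\tag{21}$$

$$\log\eta_{j+1}\le\log\eta_j-\frac{\delta_j}{11L}+O(\eta_j+1/L).\tag{22}$$

If $\eta_j\ge q^{-1/12}$, then $\delta_j\ge L/12$ by (16). Since $a$ is small, (22) then lowers $\log\eta_j$ by at least $1/200$. Otherwise, (22) gives $\eta_{j+1}\le2q^{-1/12}$. Thus

$$\eta_{j+1}\le\max\big\{\eta_1\exp(-j/200),\ 2q^{-1/12}\big\}\le\eta_1.$$

In particular, $\eta_j\le q^{-1/200}$ for $j\ge L+1$. Since always $\delta_j=O(L)$, (21) gives $\delta_j=O(1)$ for $j\ge L^2$. Consequently,

$$\alpha_j=O\Big(\frac{h^{3/2}}{\sqrt{S_j}}\Big)=O\Big(\frac{h^{3/2}}{\ell V}\Big)\qquad(j\ge L^2).$$

Each earlier step is $O(1/q)$. For sufficiently small $c_1$, it follows that

$$\ell\sum_j\alpha_j\le\frac14,\qquad \sum_j\alpha_j^2\le q^{-6/5}.\tag{23}$$

*Persistence of the front.* By (23), the errors in Lemma 10(b) total $O(kh^2+q^{4/5})=o(V^2)$. The product of the factors $1-\alpha_j\gamma(w_0)$ lies in $[3/4,1]$. Hence (F1) persists.

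For each fixed coordinate $i\ge1$, the errors in Lemma 10(d) total

$$O(h^2\zeta^2+\ell^2q^{-6/5})=o(1/q).$$

A coordinate ahead of the new front started at $1$ and has changed only through (d). The new front itself is below $1$ by (a). This proves (F2).

A coordinate behind the front was placed in $[1+3h,1+25h]$ by (c). It changes by $O(h^2)$ in the next step, and only through (d) afterwards. This proves (F3) and completes the induction.

*Counting.* The first two steps start with $\Psi\ge\beta^2/(2K)=\Omega(q)$. In each of the states $1,\dots,J$, (F1) and (4) give $\Psi=\Omega(\ell V^2)>\tau$. Since $J=\lfloor ac_1N\rfloor$, Lemma 7 proves the theorem. □

## 8 Conclusion

Under the standing assumptions, one small update with the kernel (1) costs $\Theta((u^\ell/\ell)^{5/4}(\log u)^{-3/4})$ exact line-search steps in the worst case. The per-update factor $u^{2\ell}$ of [5] can thus be lowered to this value and no further for exact line search. For $n\ge u^{2\ell}$, the default step needs only $O(u^\ell)$ steps, although from any given point it never achieves a larger decrease.

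**Limitations:** The lower bound concerns one update. We have not shown that this cost can recur throughout a run, so the total bound of Theorem 1 is not claimed to be sharp. The results are asymptotic in $u^\ell$ and do not cover the small parameter values used in the experiments of [5]. The threshold $n_0$ is not explicit.

**Future Directions:** Two open questions are *(i)* the worst-case cost of a complete run with exact line search, and *(ii)* the range $1<u<2$, where many exponents can be comparable to the largest one.
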